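# The Exact Contraction Rate and the Spectrum of the Distributional Bellman Operator under the Cramér Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional Bellman operator of a fixed policy is a $\sqrt\gamma$-contraction in the Cramér metric, and Wang et al. (2026a) recently carried this bound over to a family of spectral representations. We replace the bound by the exact rate. For bounded rewards and an arbitrary state-action space, we determine the $n$-step Lipschitz constant on laws supported in a fixed invariant interval, for every $n$, to within a factor $\sqrt7$. The resulting rate is $\gamma^{(1+D)/2}$, where $D\in[0,1]$ is the correlation dimension of the returns. It is below $\sqrt\gamma$ exactly when the return variances are bounded away from zero. For every finite model with rational rewards and discount, the rate equals $\max\{\gamma,\sqrt{\gamma\kappa}\}$, where $\kappa$ is the spectral radius of an explicit finite matrix. For finite state-action spaces we also determine the whole spectrum, which is a closed disc together with an explicit sequence of eigenvalues. Finally, we show that the regularised Hilbert norms have the same rate on bounded supports, whereas on the unrestricted domain the update expands them by the factor $\gamma^{-1/2}$ in the worst case.

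## 1. Introduction

Distributional reinforcement learning evaluates a policy by iterating a Bellman operator on laws of returns (Bellemare et al., 2023). The usual guarantee is that this operator contracts the Cramér metric, the $L^2$ distance between cumulative distribution functions (CDFs), by the factor $\sqrt\gamma$ (Rowland et al., 2018). Wang et al. (2026a) prove this for CDF fields and conjugate the dynamics into regularised Hilbert spaces $\mathcal H_\epsilon$. They also show that the regularised distances increase to the Cramér distance as $\epsilon\downarrow0$.

The factor $\sqrt\gamma$ comes from discounting alone. Averaging over random rewards and transitions is treated as merely non-expansive, so the bound is the same for every environment. It also asks for twice as many iterations as the rate $\gamma$ of ordinary policy evaluation. Wang et al. leave the spectrum uncomputed and give no rate for their limit in $\epsilon$.

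This raises a question: *at what rate does the Bellman operator of a given environment actually contract the Cramér metric, and what is its spectrum?* We answer it as follows.

- **Exact rate.** On bounded supports the rate is $\rho=\gamma^{(1+D)/2}$, with matching upper and lower bounds at every step (Theorem 5). We characterise when the classical rate is sharp (Corollary 6). The improvement extends to all initial fields with uniformly bounded first moments, and we find the optimal rate for heavier tails (Theorem 7).
- **Closed form.** For finite models, $\rho=\max\{\gamma,\sqrt{\gamma\kappa}\}$. This holds for all rational rewards and discounts, and for arbitrary rewards outside a zero-dimensional set of discounts (Theorem 9).
- **Spectrum.** We determine the spectrum for finite state-action spaces. With discrete rewards it is the entire closed disc of radius $\rho$ (Theorem 11).
- **Regularised geometry.** We give a sharp quantitative form of the recovery theorem of Wang et al., and find the contraction rate in the Hilbert norms themselves (Theorem 12).

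Section 2 fixes notation and Section 3 describes the method. Section 4 treats contraction and Section 5 treats the spectral questions. Sections 6–8 cover earlier work, scope and conclusions. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Bellman Dynamics on CDF Fields

Fix a policy $\pi$ and a discount $\gamma\in(0,1)$. Let $\mathcal X=\mathcal S\times\mathcal A$ be a measurable state-action space. The process $(X_t,R_t)$ is generated by a kernel $p(dr,dy\mid x)$, the joint law of $(R_t,X_{t+1})$ given $X_t=x$. We write $\mathbb P_x$ and $\mathbb E_x$ when $X_0=x$.

**Assumption 1 (Bounded rewards).** Almost surely $|R_t|\le R_{\max}$.

This assumption holds throughout. Put $B_0=R_{\max}/(1-\gamma)$, fix any $B>B_0$, and let $I=[-B,B]$. The partial and full returns are
$$G_n=\sum_{t<n}\gamma^tR_t,\qquad Z=\sum_{t\ge0}\gamma^tR_t,\qquad\text{so that}\quad |Z-G_n|\le B\gamma^n. \tag{1}$$

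A *field* is a jointly measurable family $h=(h_x)_{x\in\mathcal X}$ of complex functions on $\mathbb R$. Its norm is $\|h\|=\sup_x\|h_x\|_2$. A single function is identified with the constant field.

Let $\mathfrak F$ be the set of CDF fields with $\|F-\mathbf 1_{[0,\infty)}\|<\infty$, with the Cramér metric $d_{\rm Cr}(F,\tilde F)=\|F-\tilde F\|$. Let $\mathfrak F_I$ consist of the fields whose laws are supported in $I$. The Bellman operator is
$$(\mathcal TF)_x(z)=\mathbb E_x\,F_{X_1}\!\left(\frac{z-R_0}{\gamma}\right).$$
It preserves $\mathfrak F_I$, because $R_{\max}+\gamma B<B$. Its fixed point $F^\pi_x(z)=\mathbb P_x(Z\le z)$ lies in $\mathfrak F_I$.

The same formula defines a linear operator $L$ on fields of finite norm. This operator preserves pointwise order, and $\mathcal T^nF-\mathcal T^n\tilde F=L^n(F-\tilde F)$. By the Markov property,
$$(L^nh)_x(z)=\mathbb E_x\,h_{X_n}\!\left(\frac{z-G_n}{\gamma^n}\right). \tag{2}$$
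Minkowski's inequality gives the classical bound $\|L^nh\|\le\gamma^{n/2}\|h\|$.

### 2.2 Correlation of Returns

A prime on a random variable denotes an independent copy. Under $\mathbb P_x$ both copies start from $x$.

**Definition 2 (Correlation function and dimension).** For $r>0$ and $n\ge0$, set
$$C(r)=\sup_x\mathbb P_x(|Z-Z'|\le r),\qquad \Theta_n=\sqrt{\gamma^n\,C(4B\gamma^n)},\qquad D=\lim_{r\downarrow0}\frac{\log C(r)}{\log r}.$$

Theorem 5 shows that the limit exists. For a finite positive measure $\mu$ we also use
$$Q_\mu(r)=r^{-1}\|\mu*\mathbf 1_{[0,r]}\|_2^2 .$$
If $\mu$ is the law of $U$, expanding the square gives
$$Q_\mu(r)=\mathbb E\,(1-|U-U'|/r)_+\le\mathbb P(|U-U'|\le r). \tag{3}$$
We write $Q_{n,x}$ when $\mu$ is the law of $G_n$ under $\mathbb P_x$.

**Lemma 3 (Change of scale).** If $U$ has law $\mu$ and $r,t>0$, then
$$\mathbb P(|U-U'|\le t)\le(2\lceil t/r\rceil+1)\,Q_\mu(r).$$
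In particular, $C(t)\le(2\lceil t/r\rceil+1)\,C(r)$.

*Proof.* Partition $\mathbb R$ into consecutive half-open cells of length $r$, with masses $p_j$. Points at distance at most $t$ lie in cells whose indices differ by at most $\lceil t/r\rceil$. Since $\sum_jp_jp_{j+k}\le\sum_jp_j^2$, the probability is at most $(2\lceil t/r\rceil+1)\sum_jp_j^2$. The average of $\sum_jp_j^2$ over a uniform shift of the partition is $Q_\mu(r)$, by (3). ∎

## 3. Methodological Framework

The analysis has three stages.

1. *Overlap.* By (2), the error after $n$ steps is an average of functions living on intervals of length $2B\gamma^n$ centred at $G_n$. Two of them are orthogonal unless their intervals meet. The gain over $\gamma^{n/2}$ is therefore governed by the chance that two independent returns nearly coincide.
2. *Counting.* In a finite model, exact coincidences $G_n=G_n'$ are counted by a finite matrix. We reduce the Markov case to a theorem of Shmerkin and deduce that near coincidences add only the rate forced by the length of $I$.
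3. *Separation of frequencies.* The moments of the error evolve by a triangular system, which produces eigenvalues. At high frequencies the operator has an approximate circular symmetry, which produces a disc.

## 4. Exact Contraction under the Cramér Metric

### 4.1 The Contraction Rate

**Lemma 4 (Overlap estimate).** Let $J$ be an interval of length $\ell\in(0,\infty)$.

(a) If every $h_x$ vanishes outside $J$, then $\|L^nh\|^2\le\gamma^n\,C\big((\ell+2B)\gamma^n\big)\,\|h\|^2$.

(b) We have
$$\|L^n\mathbf 1_J\|^2=\ell\gamma^n\sup_xQ_{n,x}(\ell\gamma^n)\ \ge\ \frac{\ell\,\Theta_n^2}{2\lceil6B/\ell\rceil+1}.$$

*Proof.* (a) The integrand in (2) vanishes unless $z\in G_n+\gamma^nJ$. By Cauchy–Schwarz and independence,
$$|(L^nh)_x(z)|^2\le\mathbb E_x\left[\mathbf 1\{z\in G_n'+\gamma^nJ\}\,\left|h_{X_n}\!\left(\frac{z-G_n}{\gamma^n}\right)\right|^2\right].$$
The expression in brackets vanishes for all $z$ unless $|G_n-G_n'|\le\ell\gamma^n$. Its integral in $z$ is always at most $\gamma^n\|h\|^2$. Hence
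$$\|(L^nh)_x\|_2^2\le\gamma^n\|h\|^2\,\mathbb P_x(|G_n-G_n'|\le\ell\gamma^n),$$
and (1) gives the claim.

(b) The function $(L^n\mathbf 1_J)_x$ is the convolution of the law of $G_n$ with $\mathbf 1_{\gamma^nJ}$, which gives the equality. By (1) and Lemma 3,
$$C(4B\gamma^n)\le\sup_x\mathbb P_x(|G_n-G_n'|\le6B\gamma^n)\le(2\lceil6B/\ell\rceil+1)\sup_xQ_{n,x}(\ell\gamma^n).\qquad∎$$

Let $\Lambda_n$ be the best Lipschitz constant of $\mathcal T^n$ on $(\mathfrak F_I,d_{\rm Cr})$. Let $\|L^n\|_I$ be the operator norm on fields vanishing outside $I$.

**Theorem 5 (Exact Cramér contraction).** For every $n\ge1$,
$$\frac{\Theta_n}{\sqrt7}\ \le\ \Lambda_n\ \le\ \|L^n\|_I\ \le\ \Theta_n=\gamma^{n/2}\sqrt{C(4B\gamma^n)}. \tag{4}$$
The dimension $D$ exists and lies in $[0,1]$, and
$$\rho:=\lim_{n\to\infty}\Lambda_n^{1/n}=\inf_{n\ge1}\Lambda_n^{1/n}=\gamma^{(1+D)/2}.$$
In particular, $\rho$ does not depend on $B$.

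*Proof.* The upper bound is Lemma 4(a) with $J=I$. For the lower bound, take the constant fields with laws $\delta_{-B}$ and $\delta_B$. Their CDFs differ by $\mathbf 1_{[-B,B)}$, which has squared norm $2B$, and Lemma 4(b) applies with $\ell=2B$.

Since $\Lambda_{n+m}\le\Lambda_n\Lambda_m$, the limit $\rho$ exists and equals the infimum. By (4), $C(4B\gamma^n)^{1/n}\to\rho^2/\gamma$. Since $C(2B)=1$, Lemma 3 gives $(2\lceil2B/r\rceil+1)^{-1}\le C(r)\le1$. Thus $\rho^2/\gamma\in[\gamma,1]$. As $C$ is monotone, convergence along $r=4B\gamma^n$ implies that $D$ exists, and $\gamma^D=\rho^2/\gamma$. ∎

Replacing $C$ by $1$ in (4) returns the classical bound. The next result says when nothing is lost by doing so, and when the gain is as large as possible.

**Corollary 6 (The two extreme rates).** Let $\sigma^2=\inf_x\operatorname{Var}_x(Z)$.

(i) If $\sigma=0$, then $\Lambda_n=\gamma^{n/2}$ for all $n$.

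(ii) If $\sigma>0$ and $m$ is an integer with $4B\gamma^m\le\sigma$, then
$$\rho\le\sqrt\gamma\left(1-\frac{\sigma^2}{4B^2}\right)^{1/(2m)}<\sqrt\gamma .$$

(iii) $\Lambda_n=O(\gamma^n)$ if and only if the return laws have densities $f_x$ with $\sup_x\|f_x\|_2<\infty$.

*Proof.* (i) Chebyshev's inequality gives $C\equiv1$. So $\rho=\sqrt\gamma$ and $\rho^n\le\Lambda_n\le\Theta_n=\gamma^{n/2}$.

(ii) For each $x$,
$$2\sigma^2\le\mathbb E_x|Z-Z'|^2\le\sigma^2+4B^2\,\mathbb P_x(|Z-Z'|>\sigma).$$
Hence $C(\sigma)\le1-\sigma^2/(4B^2)$. Now use $\rho\le\Theta_m^{1/m}$.

(iii) If such densities exist, then $C(r)\le2r\sup_x\|f_x\|_2^2$, and (4) applies. Conversely, suppose $\Lambda_n=O(\gamma^n)$, and let $\mu_x$ be the return law at $x$. The probability densities $r^{-1}\mu_x*\mathbf 1_{[0,r]}$ have squared $L^2$ norm at most $C(r)/r$. By (4) this is bounded along $r=4B\gamma^n$. Any weak $L^2$ limit point is a density of $\mu_x$ with the same bound. ∎

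### 4.2 Policy Evaluation from General Initial Fields

We next allow unbounded initial laws. We also show that the order $\Theta_n$ is attained by ordinary optimistic or pessimistic initialisations. Write $e_n=d_{\rm Cr}(\mathcal T^nF,F^\pi)$.

**Theorem 7 (Rate of policy evaluation).**

(i) Let $\alpha>1/2$, and suppose $F_x(-t)+1-F_x(t)\le At^{-\alpha}$ for some $A$, all $x$ and all $t>0$. Then
$$\limsup_{n\to\infty}e_n^{1/n}\le\max\{\rho,\gamma^\alpha\}.$$
If $\alpha>1$, then $e_n=O(\Theta_n)$.

(ii) For every environment and every $\alpha>1/2$, some field as in (i) has $e_n^{1/n}\to\max\{\rho,\gamma^\alpha\}$.

(iii) Let $F\in\mathfrak F_I$. Suppose the errors in the mean, $\mathbb E_xZ-\int u\,dF_x(u)$, have one sign and are bounded away from zero. Then $e_n/\Theta_n$ stays between two positive constants.

*Proof sketch.* Compare $F-F^\pi$, or a smoothed version of it, with indicators of intervals, and apply Lemma 4. Appendix A.1 gives the full argument. ∎

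Since $\rho\ge\gamma$, the case $\alpha=1$ shows that every initial field with uniformly bounded first absolute moments converges at rate $\rho$ or faster.

### 4.3 A Closed Form for Finite Models

In this subsection $\mathcal X$ has $N<\infty$ elements and the rewards lie in a finite set $\mathcal R$.

For a finite set $V\subset\mathbb R$ and $\lambda\in(0,1)$, call $(V,\lambda)$ *separated* if there is $\delta\in(0,1)$ such that, for infinitely many $k$,
$$\Big|\sum_{i<k}\lambda^i(v_i-v_i')\Big|\ge\delta^k\quad\text{for all distinct words }v,v'\in V^k .$$
For fixed $V$, this fails only on a set of $\lambda$ of Hausdorff dimension zero (Hochman, 2014, Theorem 1.8). We use the $L^2$ case of the following result.

**Theorem 8 (Shmerkin, 2019a, Theorem 6.2).** Let $(V,\lambda)$ be separated. Let $S=\sum_{i\ge0}\lambda^iV_i$, where the $V_i$ are independent with a common law $q$ on $V$. Then
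$$\lim_{r\downarrow0}\frac{\log\mathbb P(|S-S'|\le r)}{\log r}=\min\left\{1,\ \frac{\log\sum_vq(v)^2}{\log\lambda}\right\}.$$

Our rewards are not independent, and distinct reward sequences may give the same return. We treat two cases.

- **(S)** The pair $(\mathcal R,\gamma)$ is separated. Put $H=0$.
- **(R)** The discount and the rewards are rational. Scaling the rewards does not change $D$, so we take $\mathcal R\subset\mathbb Z$. Put $H=\lfloor(\max\mathcal R-\min\mathcal R)/(1-\gamma)\rfloor$.

The *collision matrix* $K$ is indexed by $\mathcal X\times\mathcal X\times\{-H,\dots,H\}$ and has entries
$$K\big((x,x',c),(y,y',c')\big)=\sum_{\substack{r,r'\in\mathcal R\\ c+r-r'=\gamma c'}}p(r,y\mid x)\,p(r',y'\mid x').$$
Let $\kappa$ be its spectral radius.

**Theorem 9 (Closed form of the rate).** In cases (S) and (R), for arbitrary transition probabilities,
$$\rho=\max\{\gamma,\sqrt{\gamma\kappa}\}.$$

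*Proof sketch.* The matrix $K$ counts the coincidences $G_n=G_n'$, which gives the lower bound. For the upper bound we dominate long blocks of rewards by independent blocks, remove exact coincidences by finitely many shifts, and apply Theorem 8. Appendix A.2 gives the full argument. ∎

**Example 10.** (a) Let $\gamma=99/100$. Suppose the rewards are integers with range less than $100$, and no reward value has probability above $0.99$ at any $x$. By the rational root theorem, $G_n=G_n'$ forces all $n$ rewards to agree, which has probability at most $\gamma^n$. So $\kappa\le\gamma$ by (6) below, and $\rho=\gamma$. Asymptotically this halves the classical iteration count.

(b) Take one state-action pair, $\gamma=1/3$, and rewards uniform on $\{0,1,3\}$. Only the columns $c'\in\{-3,0,3\}$ of $K$ are nonzero. The corresponding block is
$$\frac19\begin{pmatrix}1&1&0\\1&3&1\\0&1&1\end{pmatrix}.$$
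Thus $\kappa=(2+\sqrt3)/9$ and $\rho=\sqrt{(2+\sqrt3)/27}\approx0.372$, compared with $\sqrt\gamma\approx0.577$.

## 5. Spectral Structure of the Bellman Operator

### 5.1 The Spectrum

Let $\mathcal X$ have $N<\infty$ elements, with transition matrix $P$ and arbitrary bounded reward laws. The fields vanishing outside $I$ form the Hilbert space $E=L^2(I;\mathbb C^N)$, whose norm is equivalent to $\|\cdot\|$. The operator $L$ is bounded on $E$.

Let $\|\cdot\|_{\rm e}$ denote the distance to the compact operators on $E$. The essential spectral radius of $L$ is $r_{\rm e}=\inf_n\|L^n\|_{\rm e}^{1/n}$.

**Theorem 11 (Spectrum of the Bellman operator).** We have
$$\operatorname{spec}(L|_E)=\{\zeta\in\mathbb C:|\zeta|\le r_{\rm e}\}\ \cup\ \{\gamma^k\nu:\ k\ge1,\ \nu\in\operatorname{spec}P\}.$$
The points outside the disc are eigenvalues, and $\max\{\gamma,r_{\rm e}\}=\rho$. Moreover:

(i) If $D<1$, or if all reward laws are purely atomic, the spectrum is the closed disc of radius $\gamma^{(1+D)/2}$.

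(ii) If all reward laws are absolutely continuous, then $L|_E$ is compact and $r_{\rm e}=0$.

*Proof sketch.* Moments give the points $\gamma^k\nu$. The Fourier multiplier $(1+\omega^2)^{i\tau/2}$ rotates weakly null approximate eigenvectors, and a backward-orbit argument excludes a gap in the disc. Appendix B.1 gives the full argument. ∎

In Wang et al. (2026a) the reward is a function of $(s,a,s')$. Every finite model of that kind falls under (i).

### 5.2 The Regularised Geometries

We use the unitary Fourier transform. In Wang et al. (2026a, Section 4), the $\mathcal H_\epsilon$-distance between two embedded laws with CDF difference $g$ is
$$\|g\|_\epsilon=\left(\int_{\mathbb R}\frac{\omega^2}{\omega^2+\epsilon}\,|\widehat g(\omega)|^2\,d\omega\right)^{1/2}.$$
Put $d_\epsilon(F,\tilde F)=\sup_x\|F_x-\tilde F_x\|_\epsilon$. Their spectral contraction is stated for the pulled-back Cramér metric. The next theorem concerns $d_\epsilon$ itself, for arbitrary $\mathcal X$.

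**Theorem 12 (Quantitative recovery and regularised contraction).** Let $\epsilon>0$.

(i) On $\mathfrak F_I$,
$$e^{-B\sqrt\epsilon}\,d_{\rm Cr}^2\le d_\epsilon^2\le d_{\rm Cr}^2,$$
and the constant on the left is optimal up to $O(\epsilon)$. Hence the Lipschitz constant of $\mathcal T^n$ on $(\mathfrak F_I,d_\epsilon)$ is within a factor $e^{B\sqrt\epsilon/2}$ of $\Lambda_n$, and its exponential rate is $\rho$.

(ii) On the whole of $\mathfrak F$, in every environment, the best Lipschitz constant of $\mathcal T^n$ is $\gamma^{n/2}$ for $d_{\rm Cr}$ and $\gamma^{-n/2}$ for $d_\epsilon$.

*Proof sketch.* Part (i) is a Schur test for an exponential kernel. Part (ii) follows by testing on very wide laws. Appendix B.2 gives the full argument. ∎

## 6. Related Work

**Contraction in the Cramér metric.** The factor $\sqrt\gamma$ is due to Rowland et al. (2018). It is also the factor in recent work on soft, sliced and asynchronous variants (Wang et al., 2026b; Debes and Tuytelaars, 2026; Kaya and Hashemi, 2026). Peng et al. (2024) already treat the update as a linear operator in the Cramér inner product. Zhang et al. (2023) and Gerstenberg et al. (2024) use regularity assumptions to pass from Wasserstein bounds to stronger metrics. When the returns have bounded densities, an $O(\gamma^n)$ Cramér error can likewise be read off from $W_\infty$ contraction.

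**Self-similar measures.** With independent, finitely valued rewards, the return law is self-similar. Peres and Solomyak (2000) proved that $L^q$ dimensions of such measures exist, by a submultiplicativity argument that ours parallels. Lau et al. (2001) compute $L^2$ dimensions by finite matrices for certain overlapping systems. Kleptsyn et al. (2021) bound correlation dimensions through an operator acting on functions of the difference of two points.

The deep input to Theorem 9 is due to Shmerkin (2019a), whose methods also cover independent digits with algebraic parameters (Shmerkin, 2019b). Comparison with independent blocks was used by Jordan and Rapaport (2019) for Hausdorff dimension. What we add is the reduction for Markov rewards with exact overlaps, and the identification with the Bellman rate.

**Spectra of related operators.** Triangular moment recursions go back to Sobel (1982). Bandt and Peña (2015) obtain the eigenvalues $\gamma^k$ in the one-state case. Spectral radii of convolution-dilation operators on the whole space are studied by Didenko et al. (2002), and the Cramér half of Theorem 12(ii) is an elementary statement of that type. Spectra consisting of a disc and isolated points are known for subdivision operators with integer dilation (Zhou, 2001). Our rotation argument adapts the circular symmetry of weighted shifts (Shields, 1974).

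**Position of this paper.** To our knowledge, the two-sided bound (4), the resulting exact rate and the spectrum in Theorem 11 are new.

## 7. Discussion

### 7.1 The role of localisation

By Theorem 12(ii), no uniform improvement of $\sqrt\gamma$ is possible on all of $\mathfrak F$. The extremal laws there are far wider than any possible return, so they do not see the rewards. Theorem 7 measures how much localisation is needed: within its range $\alpha>1/2$, tails of order $t^{-\alpha}$ guarantee the rate $\rho$ exactly when $\alpha\ge(1+D)/2$.

The operator $L$ is already bounded in the unregularised $L^2$ geometry. Regularisation leaves its rate unchanged on bounded supports and destroys contraction on the full domain.

### 7.2 Scope

Our results concern exact policy evaluation in the supremum over state-action pairs. A single pair with a deterministic return, such as a terminal state, forces $D=0$, and the classical worst-case rate is then sharp. Theorem 9 leaves open the non-separated models with irrational data. Theorem 11 does not evaluate $r_{\rm e}$ when $D=1$ and the reward laws are neither all atomic nor all absolutely continuous.

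## 8. Conclusion

On bounded supports, the distributional Bellman operator contracts the Cramér metric at the rate $\gamma^{(1+D)/2}$. This runs from the classical $\sqrt\gamma$ for degenerate returns to the rate $\gamma$ of ordinary policy evaluation for returns of full dimension. For finite rational models, both the rate and the entire spectrum are determined by $\gamma$ and the spectral radius of one finite matrix.

## Appendix A. Proof Details for Section 4

### A.1 Proof of Theorem 7

Put $h=F-F^\pi$, so that $e_n=\|L^nh\|$. The letter $c$ denotes positive constants independent of $n$, $k$ and $x$.

*Part (i).* Let $J_k=[-2^kB,2^kB]$. The tail bound gives $|h_x|\le c\sum_{k\ge0}2^{-k\alpha}\mathbf 1_{J_k}$. Since $L$ preserves order, Lemma 4(a) yields
$$e_n\le c\sum_{k\ge0}2^{-k\alpha}\Big(2^k\gamma^n\,C(2^k\cdot4B\gamma^n)\Big)^{1/2}. \tag{5}$$
By Lemma 3, the $k$-th term is at most $c\,2^{k(1-\alpha)}\Theta_n$. This proves the claim for $\alpha>1$.

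For general $\alpha$, choose $d<2\alpha-1$ with either $d=0$ or $0<d<D$. Then $C(r)\le cr^d$ for all $r>0$, and (5) gives $e_n\le c\gamma^{n(1+d)/2}$. The supremum of the permitted $d$ is $\min\{D,2\alpha-1\}$, which proves the bound.

*Part (ii).* Let $F_x(u)=1-(B/u)^\alpha$ for $u\ge B$, and $F_x(u)=0$ otherwise. Since $F_x^\pi=1$ on $[B_0,\infty)$,
$$-h_x\ge(B/t)^\alpha\,\mathbf 1_{[B_0,t)}\qquad\text{for every }t\ge B.$$
Taking $t=B$ and using Lemma 4(b) gives $e_n\ge c\,\Theta_n$.

Now take $t=B_0+4B\gamma^{-n}\le5B\gamma^{-n}$. Since $|G_n-G_n'|\le2B$, we have $Q_{n,x}(4B)\ge1/2$. The equality in Lemma 4(b) gives $e_n\ge(\gamma^n/5)^\alpha\sqrt{2B}$. These two lower bounds match (i).

*Part (iii).* The upper bound follows from (4). The integral $\int h_x$ is the error in the mean. After changing the sign of $h$ if necessary, $\int h_x\ge\beta>0$ for all $x$.

Choose $t$ so large that $2B(e^{B/t}-1)\le\beta/2$, and let $w(u)=e^{-|u|/t}$. For $v\in I$ we have $|w(u-v)-w(u)|\le(e^{B/t}-1)w(u)$. As $h_x$ vanishes outside $I$ and $\|h_x\|_1\le2B$, it follows that
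$$w*h_x\ge\tfrac\beta2\,w\ge c\,\mathbf 1_I .$$
By (2), $L^n(w*h)=w_n*L^nh$, where $w_n=\gamma^{-n}w(\cdot/\gamma^n)$ has integral $2t$. Young's inequality and Lemma 4(b) give
$$2t\,e_n\ge\|L^n(w*h)\|\ge c\,\|L^n\mathbf 1_I\|\ge c\,\Theta_n.\qquad∎$$

### A.2 Proof of Theorem 9

*Step 1: carries.* Suppose $\sum_{t<n}\gamma^td_t=0$ with $d_t\in\mathcal R-\mathcal R$. For $0\le t\le n$ define the carry
$$c_t=\sum_{s<t}\gamma^{s-t}d_s=-\sum_{t\le s<n}\gamma^{s-t}d_s .$$
Then $c_0=0$ and $\gamma c_{t+1}=c_t+d_t$. We claim that $c_t\in\{-H,\dots,H\}$.

In case (S) all $d_t$ vanish. Otherwise, appending a common suffix would give distinct words with equal sums at every greater length.

In case (R) write $\gamma=a/b$ in lowest terms. The first expression for $c_t$ lies in $\mathbb Z[1/a]$ and the second in $\mathbb Z[1/b]$, so $c_t\in\mathbb Z$. The second also gives $|c_t|\le H$.

*Step 2: the lower bound.* Let $s_n=\max_x\mathbb P_x(G_n=G_n')$, and let $\|K^n\|_\infty$ be the largest row sum of $K^n$. We show that
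$$s_n\le\|K^n\|_\infty\le(2H+1)s_n,\qquad\text{and hence}\quad s_n^{1/n}\to\kappa. \tag{6}$$
Run independent trajectories from $x$ and $x'$, and define $c_0=c$ and $\gamma c_{t+1}=c_t+R_t-R_t'$. The row sum at $(x,x',c)$ is the probability that $c_1,\dots,c_n$ all lie in $\{-H,\dots,H\}$. Step 1, with $x=x'$ and $c=0$, gives the first inequality.

On the event just described, $G_n-G_n'=\gamma^nc_n-c$ takes one of $2H+1$ values. By Cauchy–Schwarz each value has probability at most $s_n$. This gives the second inequality.

By (1), $\Theta_n^2\ge\gamma^ns_n$, so $\rho^2\ge\gamma\kappa$. Theorem 5 gives $\rho\ge\gamma$.

*Step 3: independent blocks.* Fix $m$ with $\lambda=\gamma^m<1/2$. Let $q(v)=N^{-1}\sum_x\mathbb P_x(G_m=v)$, and let $V$ be its support. By convexity, $\sum_vq(v)^2\le s_m$.

Write $G_{mk}=\sum_{i<k}\lambda^iW_i$, where $W_i=\sum_{t<m}\gamma^tR_{mi+t}$. Since $\mathbb P_y(G_m=v)\le Nq(v)$ for every $y$, the Markov property gives
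$$\mathbb P_x(W_0=v_0,\dots,W_{k-1}=v_{k-1})\le N^k\prod_{i<k}q(v_i). \tag{7}$$

*Step 4: removing exact overlaps.* We assign to each $v\in V$ a colour $j(v)\in\{0,\dots,H\}$ and a point $\tilde v$, such that $\tilde v-v$ depends only on the colour. We show that $v\mapsto\tilde v$ is injective and that $(\tilde V,\lambda)$ is separated, where $\tilde V=\{\tilde v:v\in V\}$.

In case (S), take one colour and $\tilde v=v$. Suppose distinct reward words of length $n\ge m$ have sums at least $\delta^n$ apart. Appending a common suffix shows that distinct block words of length $k=\lfloor n/m\rfloor$ have sums at least $\delta^n\ge\delta^{2mk}$ apart.

In case (R), put
$$j(v)=\lfloor v/\lambda\rfloor\bmod(H+1),\qquad\theta=2^{1/(H+2)},\qquad\tilde v=v+\theta^{\,j(v)+1}.$$
Suppose $\Delta=\sum_{i<k}\lambda^i(\tilde v_i-\tilde v_i')$ is zero. The numbers $1,\theta,\dots,\theta^{H+1}$ are linearly independent over $\mathbb Q$. Therefore
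$$\sum_{i<k}\lambda^i(v_i-v_i')=0,\qquad\sum_{i<k}\lambda^i\big(\mathbf 1\{j(v_i)=j\}-\mathbf 1\{j(v_i')=j\}\big)=0\quad\text{for each }j.$$
Since $\lambda<1/2$, the second family of equations forces $j(v_i)=j(v_i')$ for all $i$.

If the words differ, let $i$ be the first index with $v_i\ne v_i'$. Represent the blocks by reward words and apply Step 1. The carry at time $m(i+1)$ is $(v_i-v_i')/\lambda$, so this is a nonzero integer of modulus at most $H$. Then $j(v_i)\ne j(v_i')$, a contradiction.

Thus $\Delta\neq0$ for distinct words, and $b^{mk}\Delta$ is a nonzero element of $\mathbb Z[\theta]$. Its $H+2$ images under the embeddings of $\mathbb Q(\theta)$ have modulus at most $Ab^{mk}$, with $A\ge1$ independent of $k$. Their product is a nonzero integer. Hence $|\Delta|\ge A^{-(H+1)}b^{-mk(H+2)}$, which proves separation.

*Step 5: the upper bound.* Let $V_i$ be independent with law $q$. Put $S_k=\sum_{i<k}\lambda^i\tilde V_i$ and $S=\lim_kS_k$, and let $\mu_k$ be the law of $S_k$.

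Split the law of $G_{mk}$ according to the $(H+1)^k$ colour sequences of its blocks. By (7), each part is at most $N^k$ times a translate of $\mu_k$. The functional $\mu\mapsto Q_\mu(r)^{1/2}$ is monotone, homogeneous, subadditive and translation invariant. Hence
$$Q_{mk,x}(r)\le\big(N(H+1)\big)^{2k}Q_{\mu_k}(r).$$
Apply Lemma 4(b) with $\ell=2B$, then (3) and the bound $|S-S_k|=O(\lambda^k)$. This gives
$$\Theta_{mk}^2\le7\lambda^k\big(N(H+1)\big)^{2k}\,\mathbb P(|S-S'|\le A'\lambda^k),$$
with $A'$ independent of $k$. Take $k$-th roots and let $k\to\infty$. By Theorem 8,
$$\rho^{2m}\le\gamma^mN^2(H+1)^2\max\{\gamma^m,s_m\}.$$
Finally take $m$-th roots and let $m\to\infty$. Since $N$ and $H$ do not depend on $m$, (6) gives $\rho^2\le\gamma\max\{\gamma,\kappa\}$. ∎

## Appendix B. Proof Details for Section 5

### B.1 Proof of Theorem 11

Norms in this proof are Hilbert norms, and $\operatorname{spec}L$ refers to $E$. We regard $E$ as a subspace of $L^2(\mathbb R;\mathbb C^N)$, on which $L$ is also bounded, and
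$$\widehat{Lh}(\omega)=\gamma M(\omega)\widehat h(\gamma\omega),\qquad M(\omega)_{xy}=\mathbb E_x\big[e^{-i\omega R_0}\mathbf 1\{X_1=y\}\big]. \tag{8}$$
Each $M(\omega)$ is non-expansive for the maximum norm $|\cdot|_\infty$ on $\mathbb C^N$.

If $h_j\to0$ weakly in $E$, then the $\widehat h_j$ are uniformly bounded and tend to zero pointwise. They therefore tend to zero in $L^2$ on bounded sets. Consequently
$$\|\psi\,\widehat h_j\|_2\to0\quad\text{whenever }\psi\text{ is bounded and }\psi(\omega)\to0\text{ as }|\omega|\to\infty. \tag{9}$$

A *singular sequence* for $\zeta$ is a weakly null sequence $h_j\in E$ with $\|h_j\|\to1$ and $(L-\zeta)h_j\to0$. We use three standard facts (Conway, 1990, Chapter XI; Kato, 1976, Section IV.5).

- There is no singular sequence for $\zeta$ if and only if $L-\zeta$ has closed range and finite-dimensional kernel.
- The index is locally constant on operators with these two properties.
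- If $L-\zeta$ is Fredholm on a connected open set and invertible at one point of it, then it is invertible there outside a discrete subset.

*Step 1: the spectrum outside the disc.* Let $m_j(h)=\int u^jh(u)\,du\in\mathbb C^N$, and let
$$E_k=\{h\in E:m_0(h)=\dots=m_{k-1}(h)=0\}.$$
We have $m_j(Lh)_x=\gamma\,\mathbb E_x\int(R_0+\gamma u)^jh_{X_1}(u)\,du$. So $m_j(Lh)$ equals $\gamma^{j+1}Pm_j(h)$ plus a linear function of the lower moments. Thus $E_k$ is invariant, and $L$ acts on $E/E_k\cong(\mathbb C^N)^k$ by a block triangular matrix with spectrum
$$\Sigma_k=\{\gamma^j\nu:1\le j\le k,\ \nu\in\operatorname{spec}P\}.$$

If $L-\zeta$ is invertible on $E$, it is surjective on the finite-dimensional quotient. It is then bijective on the quotient, and hence on $E_k$. Conversely, invertibility on both $E_k$ and the quotient implies invertibility on $E$. Therefore
$$\operatorname{spec}L=\operatorname{spec}(L|_{E_k})\cup\Sigma_k. \tag{10}$$

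Let $\Pi_k$ be the orthogonal projection onto $E_k$. Then $1-\Pi_k$ has finite rank, and $\Pi_k\to0$ strongly because polynomials are dense. For every compact operator $\mathcal K$,
$$\|L^n\|_{\rm e}\le\|L^n\Pi_k\|\le\|L^n-\mathcal K\|+\|\Pi_k\mathcal K^*\|,$$
and the last term tends to zero as $k\to\infty$. Hence $\inf_k\|L^n\Pi_k\|=\|L^n\|_{\rm e}$.

The spectral radius of $L|_{E_k}$ is $r_k=\inf_n\|L^n\Pi_k\|^{1/n}$. Exchanging the two infima gives $r_k\downarrow r_{\rm e}$. By (10), the spectrum contains $\bigcup_k\Sigma_k$ and has no other points of modulus greater than $r_{\rm e}$.

Let $\zeta$ be a spectral point with $|\zeta|>r_{\rm e}$, and choose $k$ with $r_k<|\zeta|$. Then $\zeta\in\Sigma_k$, so there is $h\notin E_k$ with $(L-\zeta)h\in E_k$. The vector $h-(L|_{E_k}-\zeta)^{-1}(L-\zeta)h$ is an eigenvector for $\zeta$.

*Step 2: circular symmetry.* Let $h_j$ be a singular sequence for $\zeta\ne0$, and let $\tau\in\mathbb R$. We construct a singular sequence for $\gamma^{i\tau}\zeta$.

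Replacing $h_j$ by $Lh_j/\zeta$, we may assume that $h_j$ is supported in $I_1=[-B_1,B_1]$, where $B_1=R_{\max}+\gamma B<B$. Let $U$ be the unitary Fourier multiplier with symbol $\varphi(\omega)=(1+\omega^2)^{i\tau/2}$. By (8), the Fourier transform of $(L-\gamma^{i\tau}\zeta)Uh_j$ is
$$\varphi(\gamma\omega)\,\widehat{(L-\zeta)h_j}(\omega)+\zeta\big(\varphi(\gamma\omega)-\gamma^{i\tau}\varphi(\omega)\big)\widehat h_j(\omega).$$
This tends to zero in $L^2$ by (9), because $\varphi(\gamma\omega)/\varphi(\omega)\to\gamma^{i\tau}$ as $|\omega|\to\infty$.

It remains to restore the support. Take a smooth $\chi$ supported in $I$ and equal to $1$ on $I_1$. Then $h_j=\chi h_j$, and Minkowski's inequality in the Fourier domain gives
$$\|Uh_j-\chi Uh_j\|=\|U(\chi h_j)-\chi Uh_j\|\le\int|\widehat\chi(t)|\,\big\|(\varphi(\cdot+t)-\varphi)\,\widehat h_j\big\|_2\,dt .$$
For each $t$, we have $\varphi(\omega+t)-\varphi(\omega)\to0$ as $|\omega|\to\infty$. The integral therefore tends to zero, by (9) and dominated convergence. Hence $\chi Uh_j\in E$ is a singular sequence for $\gamma^{i\tau}\zeta$.

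*Step 3: the disc has no gap.* Suppose $\zeta_0\notin\operatorname{spec}L$ and $0<|\zeta_0|<r_{\rm e}$. No point near $\zeta_0$ has a singular sequence. By Step 2, the same holds throughout an open annulus that contains $\zeta_0$ and lies in $\{0<|\zeta|<r_{\rm e}\}$.

By the three facts above, $L-\zeta$ is Fredholm of index zero on this annulus and invertible outside a countable subset. Hence some circle $|\zeta|=r$ with $0<r<r_{\rm e}$ misses $\operatorname{spec}L$.

Choose $k$ with $\gamma^{k+1}<r$. By (10) the circle misses $\operatorname{spec}(L|_{E_k})$. Since $r_k>r$, the Riesz subspace of $L|_{E_k}$ for the exterior of the circle contains some $h\ne0$. On that subspace $L$ is invertible, and its inverse has spectral radius less than $1/r$. So there are $g_n\in E_k$ with
$$L^ng_n=h,\qquad\|g_n\|=O(r^{-n}).$$
The first $k$ moments of $g_n$ vanish, so Taylor's formula gives $|\widehat g_n(\xi)|_\infty\le c\,|\xi|^k\|g_n\|$, with $c$ independent of $n$. Iterating (8), for each fixed $\omega$,
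$$|\widehat h(\omega)|_\infty\le\gamma^n|\widehat g_n(\gamma^n\omega)|_\infty=O\big((\gamma^{k+1}/r)^n\big)\to0 .$$
Thus $h=0$, a contradiction.

The spectrum is closed and contains every $\gamma^k$ with $k\ge1$. It therefore contains $0$ and the whole closed disc, which proves the formula for the spectrum. The spectral radius is then $\max\{\gamma,r_{\rm e}\}$, and by (4) it is also $\rho$. If $D<1$, then $\rho>\gamma$ and so $r_{\rm e}=\rho$.

*Step 4: atomic rewards.* Fix $n$. The variable $G_n$ takes values in a countable set $\mathcal G$. By a diagonal argument, there are integers $l_j$ with $l_{j+1}-l_j\to\infty$ such that $e^{il_jg}$ converges for every $g\in\mathcal G$. Then $\omega_j=l_{j+1}-l_j$ satisfies $\omega_j\to\infty$ and $e^{i\omega_jG_n}\to1$ almost surely.

For $h\in E$, put $h_j(u)=e^{i\gamma^n\omega_ju}h(u)$. This sequence is weakly null and $\|h_j\|=\|h\|$. By (2),
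$$e^{-i\omega_jz}(L^nh_j)_x(z)=\mathbb E_x\left[e^{-i\omega_jG_n}\,h_{X_n}\!\left(\frac{z-G_n}{\gamma^n}\right)\right].$$
The right side tends to $(L^nh)_x$ in $L^2$, by Minkowski's inequality and dominated convergence. Every compact $\mathcal K$ satisfies $\mathcal Kh_j\to0$, so $\|L^n-\mathcal K\|\,\|h\|\ge\|L^nh\|$. Hence $\|L^n\|_{\rm e}=\|L^n\|$ for all $n$, and $r_{\rm e}=\rho$.

*Step 5: absolutely continuous rewards.* The Riemann–Lebesgue lemma gives $M(\omega)\to0$ as $|\omega|\to\infty$. By (8) and (9), $L$ maps weakly null sequences in $E$ to norm null sequences. So $L|_E$ is compact. ∎

### B.2 Proof of Theorem 12

*Part (i).* Convolution with $k_\epsilon(u)=\frac{\sqrt\epsilon}{2}e^{-\sqrt\epsilon|u|}$ has Fourier multiplier $\epsilon/(\omega^2+\epsilon)$. If $g$ vanishes outside $I$, the inequality $2|g(u)g(v)|\le|g(u)|^2+|g(v)|^2$ gives
$$0\le\|g\|_2^2-\|g\|_\epsilon^2=\iint k_\epsilon(u-v)g(u)\overline{g(v)}\,du\,dv\le\|g\|_2^2\,\sup_u\int_Ik_\epsilon(u-v)\,dv .$$
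The supremum is attained at $u=0$ and equals $1-e^{-B\sqrt\epsilon}$. This proves the two inequalities.

For the CDF difference $g=\mathbf 1_{[-B,B)}$, direct integration gives
$$\frac{\|g\|_\epsilon^2}{\|g\|_2^2}=\frac{1-e^{-2B\sqrt\epsilon}}{2B\sqrt\epsilon}=e^{-B\sqrt\epsilon}+O(\epsilon),$$
which proves optimality.

*Part (ii).* Put $s=\gamma^n$. Since $\omega^2+s^2\epsilon\ge s^2(\omega^2+\epsilon)$,
$$\|g(\cdot/s)\|_\epsilon^2=s\int\frac{\omega^2}{\omega^2+s^2\epsilon}|\widehat g(\omega)|^2\,d\omega\le s^{-1}\|g\|_\epsilon^2 .$$
Translation invariance and Minkowski's inequality in (2) give the upper bound $\gamma^{-n/2}$ for $d_\epsilon$. The upper bound for $d_{\rm Cr}$ is the classical one.

For the lower bounds, let $g$ be the difference of two distinct Gaussian CDFs. Then $g$ is a Schwartz function, and $g_t=g(\cdot/t)$ is a difference of constant fields in $\mathfrak F$. Fix $x$ and let $\phi(\omega)=\mathbb E_xe^{-i\omega G_n}$. The Fourier transform of $(L^ng_t)_x$ is $st\,\phi(\omega)\widehat g(st\omega)$. As $t\to\infty$, dominated convergence gives
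$$t^{-1}\|(L^ng_t)_x\|_2^2=s\int\left|\phi\!\left(\tfrac{\xi}{st}\right)\right|^2|\widehat g(\xi)|^2\,d\xi\ \longrightarrow\ s\,\|g\|_2^2,$$
$$t\,\|(L^ng_t)_x\|_\epsilon^2=\int\frac{st^2\xi^2}{\xi^2+s^2t^2\epsilon}\left|\phi\!\left(\tfrac{\xi}{st}\right)\right|^2|\widehat g(\xi)|^2\,d\xi\ \longrightarrow\ \frac1{s\epsilon}\int\xi^2|\widehat g(\xi)|^2\,d\xi .$$
Divide each limit by its value for $n=0$. The squared Lipschitz ratios tend to $s$ and $s^{-1}$ respectively. ∎
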